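# Limits of Cooperative Control for Dynamic Flow Networks with Finite Storage and Stochastic Disruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Jin proved that a flow network with Markovian disruptions can carry its min-expected-cut capacity if link storage is infinite. We show that, with any fixed storage, cooperative (monotone) density feedback cannot guarantee any positive fraction of this capacity. We consider acyclic single-commodity cell-transmission networks in which a link stores $B$ times its capacity and a closure is observed only at the node that the link feeds. For all $B\ge2$, $k\ge1$ and $\varepsilon,\delta\in(0,1)$, we construct a network with correlated closures such that (i) each link is closed at most a fraction $\varepsilon$ of the time; (ii) keeping routes in separate lanes sustains a fraction $1-\varepsilon-2e^{1-B/2}$ of the nominal capacity; (iii) no cooperative control with at most $k$ lanes per link sustains more than a fraction $\delta$. The network has at most $(2k)^A$ links, where $A=\exp(500B/(\varepsilon\delta))$. A constant throughput guarantee for such controls on all $n$-link networks therefore needs storage $\Omega(\log\log n)$ if links are not split, and $n^{\Omega(1)}$ lanes if storage is fixed.

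## 1 Introduction

### 1.1 Motivation

Road and communication networks absorb temporary capacity losses by storing traffic. Tang and Jin [1] described the resulting throughput by two quantities. With infinite storage, an open-loop control attains the *min-expected-cut capacity* (MECC). With finite storage, a control that observes the disruption mode attains the *expected-min-cut capacity* (EMCC). For the remaining cases they design density feedback under a cooperativity assumption, which makes stability easier to verify.

The two capacities can be far apart. A long road is nearly always closed somewhere, so its EMCC is close to zero even if each link is rarely closed. Moderate buffers close most of this gap on a road of any length. One might expect the same in a general network, since cooperative controls divert traffic from congested links and are throughput-optimal when capacities are constant. We show that this expectation is false.

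### 1.2 Related work

Como, Lovisari and Savla [2] proved that a class of monotone distributed policies attains the min-cut capacity for constant link capacities, with finite or infinite buffers. The MECC theorem of [1] allows random capacities but needs infinite buffers, as does a recent stability criterion for backpressure in random environments [3]. Our example shows that neither [2] nor the MECC theorem extends to random capacities and finite buffers together, uniformly in the network size.

Known limitations of local control concern other settings. They include junctions that must forward all their inflow [4], and particular "downhill" rules under adversarial injections [5]. We are not aware of an earlier bound that covers cooperative flow control of arbitrary gain, designed with full knowledge of the network and the disruption statistics.

On the positive side, backpressure [6] has finite-buffer versions whose proven buffer requirement grows with the network [7]. Throughput bounds independent of size are known for tandem queues [8] and certain fork-join networks [9]. Separating routes into their own queues is also an established device; see [10].

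Our proof borrows two tools. One is the second-class particle of interacting particle systems [11]. The other is the integration by parts behind the van Trees inequality [12] and the fingerprinting arguments of data privacy [13].

### 1.3 Our contributions

Two questions guide the paper:

1. Can cooperative control keep a fixed share of the MECC with storage independent of the network size?
2. If it cannot, what does it guarantee, and what must be added to do better?

Theorem 1, our main result, answers the first question negatively for controls that observe closures only locally. It holds even when every link may be split into $k$ separately controlled lanes, and the size of the example is polynomial in $k$.

For the second question, we show that the same class of controls always approaches the EMCC. We also show that $n+1$ lanes per link give nearly full throughput when disruptions are mild and storage is a large constant. These two results adapt known techniques, and their role is to show how sharp Theorem 1 is.

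Section 2 sets up the model. Section 3 contains the example, and Section 4 the controls that complement it. Section 5 discusses what remains open.

## 2 Dynamic flow network with finite storage

### 2.1 Flows, control laws and disruptions

Consider a finite acyclic network with an origin link $e_o$ and a destination node $v_d$. Link $e$ has capacity $Q_e>0$. The origin link receives a constant demand $\alpha$ and has infinite storage. Every other link has density $x_e\in[0,BQ_e]$, where $B\ge2$ is called the *storage*.

The mode $S(t)$ is a finite irreducible continuous-time Markov chain. In mode $s$, link $e$ is open if $\xi_e(s)=1$ and closed if $\xi_e(s)=0$. The sending and receiving flows are
$$f_e=\xi_e(s)\min\{x_e,Q_e\},\qquad r_e=\min\{Q_e,\,BQ_e-x_e\}.$$
This is the cell-transmission case of [1], with unit wave speeds and perfect sensors.

A control specifies flows $q_{ej}(s,x)\ge0$ between consecutive links. Let $I_e$ and $O_e$ be the total inflow and outflow of link $e$. We set $I_{e_o}=\alpha$, and $O_e=f_e$ for links entering $v_d$. The densities obey $\dot X_e=G_e:=I_e-O_e$.

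**Definition 1 (Cooperative control).** A control is *cooperative* if its flows are Lipschitz in $x$ and

- (i) $O_e\le f_e$ for all $e$, and $I_e\le r_e$ for $e\ne e_o$;
- (ii) for $e'\ne e$, $I_e$ is non-decreasing and $O_e$ is non-increasing in $x_{e'}$;
- (iii) the flows through a node depend on $s$ only through the values $\xi_i(s)$ of the links entering that node.

Lipschitz continuity and (ii) form Assumption 2 of [1]. Conditions (i) and (iii) hold automatically for the flows that [1] derives from a density feedback $\mu(x)$. Thus Definition 1 includes all open-loop controls, and all density-dependent controls satisfying the assumptions of [1]. We place no bound on the Lipschitz constant.

We also let the controller keep several queues on each link.

**Definition 2 (Lanes).** Replace each link $e\neq e_o$ by at most $k$ parallel links, called *lanes*, whose capacities sum to $Q_e$. Each lane has storage $B$ and is open exactly when $e$ is. The origin link may be split into any finite number of infinite-storage lanes, which share the demand in fixed proportions. A *$k$-lane cooperative control* is such a splitting together with a cooperative control of the resulting network.

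Frequent long closures can defeat every control. The next condition excludes them.

**Definition 3 (Mild disruptions).** Disruptions are *$\varepsilon$-mild* if there is $K<\infty$ such that
$$\mathbb E\exp\int_0^t\big(1-\xi_{e(u)}(S(u))\big)\,du\le Ke^{\varepsilon t}$$
for every $t$, every initial mode, and every deterministic piecewise-constant choice of links $e(u)$.

For example, independent links that fail at rate $\varepsilon$ and recover at rate $2$ are $\varepsilon$-mild. The closures of such a link are covered by an initial interval and a rate-$\varepsilon$ Poisson family of intervals, all of exponential length with rate $2$. By the exponential formula for Poisson processes, a link chosen for a total time $a$ contributes a factor of at most $2e^{\varepsilon a}$.

### 2.2 Stability and resiliency

As in [1], the network is *stable* if
$$\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E\|X(u)\|_1\,du$$
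is bounded uniformly over initial conditions. The *throughput* is the supremum of the stable demands. The *resiliency score* is the throughput divided by the min-cut capacity $C$ for the nominal capacities $Q_e$.

Let $p$ be the stationary law of the mode, and let $C_s$ be the min-cut capacity for the capacities $\xi_e(s)Q_e$. The EMCC is $\sum_sp_sC_s$. The MECC is the min-cut capacity for the capacities $\sum_sp_s\xi_e(s)Q_e$.

Under $\varepsilon$-mild disruptions, Jensen's inequality shows that each link is closed with stationary probability at most $\varepsilon$. Hence $\mathrm{MECC}\ge(1-\varepsilon)C$.

## 3 Resiliency analysis

### 3.1 Main results

**Theorem 1.** *Let $B\ge2$ and $\varepsilon,\delta\in(0,1)$, let $k\ge1$ be an integer, and put $A=\exp(500B/(\varepsilon\delta))$. There is an acyclic network with storage $B$, at most $(2k)^A$ links and $\varepsilon$-mild disruptions that is unstable under every $k$-lane cooperative control for every demand $\alpha>\delta C$.*

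The network and its Markov chain are fixed first, so the control may be tailored to both. Comparing $(2k)^A$ with $n$ gives the following.

**Corollary 1.** *Suppose that every acyclic network with at most $n\ge2$ links, storage $B$ and $\varepsilon$-mild disruptions has a $k$-lane cooperative control with resiliency score above $\delta$. Then $k>\frac12n^{1/A}$. In particular, $k=1$ requires*
$$B>\frac{\varepsilon\delta}{500}\ln\log_2n .$$

### 3.2 Numerical example

Take $B=20$, $\varepsilon=\delta=0.01$ and $k=1$. The network of Theorem 1 has MECC at least $0.99C$. By Proposition 3 below, separating its routes into lanes gives a resiliency score above $0.989$. With the same storage and unsplit links, every cooperative control scores at most $0.01$. These figures follow from the proofs; the network is far too large to simulate.

### 3.3 Construction

The network consists of layers indexed by a hypercube. Occasionally all connections between layers close, in an order slightly biased toward a hidden direction. A long closure pushes the resulting surpluses and deficits into shared links. These have too few lanes to record where a surplus came from, so the bias is not undone. Substantial flow would therefore make traffic drift steadily in the hidden direction, which finite storage forbids.

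Set
$$L=\lceil4/\varepsilon\rceil,\qquad m=\lceil10LB/\delta\rceil,\qquad \beta=4^{-m},$$
$$T=m2^{9m},\qquad d=2^{12m},\qquad J=\lceil2m^2\ln(kmL)\rceil .$$
Note that $L\ge5$ and $m\ge100$.

**The network.** A *label* is a vector $y\in\{\pm1\}^{dJ}$. Its coordinates form $J$ groups of size $d$. A *transversal* is a set $U$ containing one coordinate from each group, and $y^U$ denotes $y$ with these coordinates flipped. A *lock* is a chain of $L$ links.

- For each $0\le\ell\le T$ and each label $y$, there is a *trunk* $(\ell,y)$ with links of capacity $d^J$. It is a chain of $m$ locks if $0<\ell<T$, and of $2T$ locks if $\ell\in\{0,T\}$.
- For each $1\le\ell\le T$, label $y$ and transversal $U$, a *branch* with links of capacity $1$ leads from the end of trunk $(\ell-1,y^U)$ to the start of trunk $(\ell,y)$. It consists of a lock, one link called the *gate* $g=(\ell,y,U)$, and a second lock.
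- The origin link has capacity $C=d^J2^{dJ}$ and feeds all trunks $(0,y)$. The trunks $(T,y)$ end at $v_d$.

Capacity is balanced at every node other than $v_d$, so the min-cut capacity is $C$. There are $\Gamma=TC$ gates, and
$$\sum_{e\ne e_o}Q_e=C\big[T(2L+1)+(T-1)mL+4TL\big]\le2\Gamma Lm. \tag{1}$$

Each link $e\ne e_o$ receives a label $\varphi(e)$. Trunk links carry the label of their trunk. The first lock and the gate of a branch carry the label of the preceding trunk, and the second lock carries that of the following trunk.

**The schedule.** We first describe a random schedule of closures on $[0,T]$, and later turn it into a Markov chain. Divide $[0,T]$ into unit *phases*, and group these into *blocks* of $m$ phases. Draw the following independently.

1. For each phase, draw a uniform position in $\{1,\dots,L\}$. During that phase, the link in this position is closed in every lock.
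2. Draw $\theta_1,\dots,\theta_{dJ}$ with density $\frac{15}{16}(1-\theta^2)^2$ on $[-1,1]$.
3. Declare each block *active* with probability $\beta$. For each block $[t,t+m]$, also draw $\zeta$ uniformly from $[t+\frac12,t+m-\frac12]$.

In an active block, gate $g=(\ell,y,U)$ closes at time
$$t_g=\zeta+\tfrac12\tanh u_g,\qquad u_g=\frac1{\sqrt{mJ}}\sum_{i\in U}\theta_iy_i, \tag{2}$$
and reopens at the end of the block. There are no other closures.

The links entering a node are always all open or all closed. In the latter case we call the node *idle*. By Definition 1, an idle node carries no flow, and every other node applies one fixed rule.

### 3.4 Proof of Theorem 1

The core of the proof is the following bound, established in Section 3.5.

**Proposition 1.** *Under the schedule, for every $k$-lane cooperative control, demand and initial state, the expected total volume passing through the gates during $[0,T]$ is at most $\delta\Gamma T/2$.*

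We also need some basic properties of cooperative flows, proved in Appendix A.1. Part (b) is the known $\ell_1$-contraction principle [2].

**Lemma 1.** *Fix a $k$-lane cooperative control on this network.*

*(a) The inflows and outflows at a node depend only on the densities of the lanes incident to it.*

*(b) Count the cumulative discharge of each lane entering $v_d$ as an extra state coordinate. Then the $\ell_1$-distance between two trajectories subject to the same closures does not increase.*

*(c) The flows are uniform limits of smooth flows, defined for all real $x$, that satisfy (a), Definition 1(ii), conservation at nodes, $I_e\ge0$ and $0\le O_e\le\xi_eQ_e$. Under these flows, the density of each finite-storage lane $e$ stays in a fixed interval of length $(B+1)Q_e$ containing $0$.*

**The Markov chain.** Fix a large integer $N$. Round the closing times down to multiples of $1/N$, and append one phase in which all links are open. An *epoch* plays this rounded schedule in $(T+1)N$ ticks, whose lengths are independent exponentials of mean $1/N$. Each epoch uses a fresh independent schedule.

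The mode consists of the current rounded schedule and the tick number. Keeping only rounded schedules of positive probability gives a finite irreducible chain. Appendix A.2 proves the following.

**Lemma 2.** *For all large $N$, these disruptions are $\varepsilon$-mild.*

Compare one epoch with the unrounded schedule, started from the same state. The number of switching times is bounded independently of $N$. The largest deviation of the tick times from their means tends to $0$ in expectation, by Doob's inequality. So the expected time in $[0,T]$ during which the two patterns of closures differ tends to $0$.

While the patterns differ, the distance between the trajectories grows at a rate bounded in terms of the capacities. At other times it does not grow, by Lemma 1(b). The volume through one layer of gates equals the increase of mass downstream of it, including discharges. Hence the expected volumes differ by $o(1)$, uniformly in the control, the demand and the initial state.

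The remainder of the epoch adds at most $\Gamma+o(1)$. For large $N$, the expected volume through the gates in any epoch is therefore at most
$$\delta\Gamma T/2+2\Gamma\le\delta\Gamma T .$$

**Instability.** Start with a fresh epoch, and let $T_j$ be the end of the $j$th epoch. The cumulative outflow of $e_o$ exceeds the volume through any layer of gates by at most the total finite storage. Averaging over the $T$ layers gives
$$\mathbb EX_{e_o}(T_j)\ge j\big(\alpha(T+1)-\delta CT\big)-B\sum_{e\ne e_o}Q_e .$$
The path of $X_{e_o}$ is Lipschitz, and $\mathbb E|T_j-j(T+1)|=O(\sqrt j)$. Thus $\mathbb EX_{e_o}(t)$ grows linearly when $\alpha>\delta C$. Stability fails for at least one of the finitely many initial modes.

**Size.** All capacities are at least $1$, so by (1) there are at most $3LmTd^J2^{dJ}\le2^{3dJ}$ links. We have $J\le3m^3\log_2(2k)$, $9m^3d\le e^{9m}$ and $m\le51B/(\varepsilon\delta)$. The number of links is therefore at most $(2k)^A$. ∎

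### 3.5 Proof of Proposition 1

By Lemma 1(c) and Gronwall's inequality, it suffices to treat the smooth flows. We write $X_e$ for the total density on the lanes of link $e$.

**Tracers.** Fix the schedule and the resulting trajectory. The Jacobian of $G$ has non-negative off-diagonal entries. Its columns sum to zero once discharges are included. The linearized dynamics is therefore the forward equation of a time-inhomogeneous Markov chain, which jumps from lane $e$ to lane $j$ at rate $\partial G_j/\partial x_e$.

We call this chain a *tracer*, and write $\mathbb E'$ for expectation over it with the schedule fixed. By Lemma 1(a), a tracer moves between two lanes only through a common node that is not idle.

Consider an active block, and let $q_g\in[0,1]$ be the flow out of gate $g$ just before $t_g$. Postponing $t_g$ by $h$ moves mass $q_gh$ from the gate to the next link, up to an error $O(h^2)$. This holds even if other switches occur at the same time. Consequently the state at a later time $t$ is continuously differentiable in the closing times, and for any function $\chi$ on links,
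$$\frac{\partial}{\partial t_g}\sum_e\chi(e)X_e(t)=q_g\,\mathbb E'\big[\chi(Z_g^+(t))-\chi(Z_g^-(t))\big]. \tag{3}$$
Here the tracers $Z_g^-$ and $Z_g^+$ start at time $t_g$ on the gate and on the next link, respectively. Their initial lanes are chosen in proportion to the flows.

The locks limit the speed of tracers, whatever the gain of the control. Appendix A.3 proves the following consequences.

**Lemma 3.** *In an active block, the following hold for every gate $g$.*

*(a) Up to time $t_g$, the gate carries the flow $q_g^0(t)$ that it would carry if the block were inactive.*

*(b) At the end of the block, $Z_g^+$ is on the second lock of a branch, or in the first $m$ locks of the trunk that $g$ feeds. Likewise, $Z_g^-$ is on the first lock or gate of a branch, or in the last $m$ locks of the trunk that feeds $g$.*

*(c) A tracer started on a branch, or within $m$ locks of one, stays on labelled links up to time $T$. Its final and initial labels differ in at most $TJ$ coordinates.*

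Define
$$F_i=\sum_{e\ne e_o}\varphi_i(e)X_e(T),\qquad D=\sum_{i=1}^{dJ}\frac{\partial F_i}{\partial\theta_i}.$$
We bound $\mathbb ED$ from above by the storage, and from below by the volume through the gates.

**Step 1: the upper bound.** Integration by parts gives $\mathbb E[\partial F_i/\partial\theta_i]=\mathbb E[\psi_iF_i]$, where $\psi_i=4\theta_i/(1-\theta_i^2)$. The variables $\psi_i$ are independent, with mean $0$ and variance $10$. Hence $\mathbb E|\sum_i\psi_iy_i|\le\sqrt{10dJ}$ for every label $y$. Using $|X_e|\le(B+1)Q_e$ and (1), we obtain
$$\mathbb ED=\mathbb E\sum_{e\ne e_o}X_e(T)\sum_i\psi_i\varphi_i(e)\le2(B+1)\Gamma Lm\sqrt{10dJ}\le10LB\Gamma m\sqrt{dJ}. \tag{4}$$

**Step 2: a formula for $D$.** Let $g=(\ell,y,U)$. On the coordinates in $U$, the initial label of $Z_g^+$ agrees with $y$, and that of $Z_g^-$ agrees with $-y$. Let $P_g^\pm$ be the expected fraction of coordinates in $U$ at which the label of $Z_g^\pm(T)$ differs from its initial label. Then
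$$\sum_{i\in U}y_i\,\mathbb E'\big[\varphi_i(Z_g^+(T))-\varphi_i(Z_g^-(T))\big]=2J(1-P_g^+-P_g^-).$$
By (2), (3) and the chain rule,
$$D=\sqrt{J/m}\sum_{\text{active blocks}}\ \sum_g\operatorname{sech}^2(u_g)\,q_g\,(1-P_g^+-P_g^-). \tag{5}$$

Fix an active block. Let $\pi_g^\pm$ be the probability that $Z_g^\pm$ is on a branch at the end of this block.

**Step 3: few tracers remain on branches.** Let $\chi$ equal $1$ on the second locks of branches, $-1$ on their first locks and gates, and $0$ elsewhere. Let $Y=\sum_e\chi(e)X_e$, evaluated at the end of the block. Since $\partial t_g/\partial\zeta=1$, equation (3) and Lemma 3(b) give
$$\frac{\partial Y}{\partial\zeta}=\sum_gq_g(\pi_g^++\pi_g^-).$$
The range of $Y$ has length at most $\Gamma(2L+1)(B+1)$. Averaging over $\zeta$ therefore yields
$$\mathbb E_\zeta\sum_gq_g(\pi_g^++\pi_g^-)\le\frac{\Gamma(2L+1)(B+1)}{m-1}. \tag{6}$$

**Step 4: tracers on trunks forget their gate.** Fix a trunk with label $y$, and one of its ends at which branches attach. Let $H$ be the set of lanes in the $m$ locks nearest to this end, so that $|H|\le kmL$.

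For $h\in H$, let $R_i(h)$ be the probability that a tracer started on $h$ at the end of the block has $\varphi_i\ne y_i$ at time $T$. Lemma 3(c) gives $\sum_iR_i(h)\le TJ$. Put
$$M(U)=\max_{h\in H}\frac1J\sum_{i\in U}R_i(h).$$

For a uniformly random transversal $U$, each term in this maximum is an average of $J$ independent $[0,1]$-valued variables, with mean at most $T/d$. By Hoeffding's lemma, the expected maximum of $|H|$ such averages exceeds the largest mean by at most $\sqrt{\ln|H|/(2J)}$ [14, Chapter 2]. Thus
$$\frac1{d^J}\sum_UM(U)\le\frac Td+\sqrt{\frac{\ln(kmL)}{2J}}\le\frac1m .$$

For a gate $g$ with transversal $U$, let $M_g^+$ and $M_g^-$ be the values $M(U)$ at the trunk ends after and before its branch. By Lemma 3(b) and the Markov property, $P_g^\pm\le\pi_g^\pm+M_g^\pm$. The branches at one trunk end use each transversal exactly once. Hence, for every schedule,
$$\sum_g(M_g^++M_g^-)\le2\Gamma/m. \tag{7}$$

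**Step 5: the lower bound.** Since $1-u^2\le\operatorname{sech}^2u\le1$ and $0\le q_g\le1$, each summand in (5) is at least
$$q_g-u_g^2-q_g(\pi_g^++\pi_g^-)-M_g^+-M_g^- .$$
By (2), $\mathbb Eu_g^2\le1/m$.

For any block $b$, let $W_b=\sum_g\int_bq_g^0(t)\,dt$. This variable does not depend on whether $b$ is active, or on its $\zeta$. By Lemma 3(a), the actual volume through the gates in block $b$ is at most $W_b$ in either case.

Given $\theta$, each $t_g$ is uniform on a subinterval of the block of length $m-1$. Since $0\le q_g^0\le1$, Lemma 3(a) gives
$$\mathbb E_\zeta\sum_gq_g\ge\frac{W_b-\Gamma}{m-1}.$$

Combine this with (6), (7) and the inequality $4+(2L+1)(B+1)\le4LB$. Conditional on $b$ being active, its inner sum in (5) has expectation at least $(\mathbb EW_b-4LB\Gamma)/(m-1)$. There are $T/m$ blocks, so
$$\mathbb ED\ge\frac{\beta\sqrt{J/m}}{m-1}\Big(\sum_b\mathbb EW_b-\frac{4LB\Gamma T}m\Big).$$

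Comparing with (4) and using $m\ge100$, we conclude that
$$\begin{aligned}\sum_b\mathbb EW_b&\le\frac{4LB\Gamma T}m+\frac{10LB\Gamma m^{5/2}\sqrt d}{\beta}\\&=LB\Gamma T\Big(\frac4m+10m^{3/2}2^{-m}\Big)\le\frac{5LB\Gamma T}{m}\le\frac{\delta\Gamma T}2 .\qquad∎\end{aligned}$$

## 4 Resilient control design

### 4.1 Main results

The first control is of backpressure type [2, 6]. It shows that cooperative control approaches the EMCC without observing the global mode.

**Proposition 2.** *In the model of Section 2, for every demand $\alpha<\mathrm{EMCC}$, some cooperative control on the unsplit network is stabilizing.*

This guarantee cannot be raised by any fixed share of the gap between the EMCC and the MECC. To see this, take the network of Theorem 1 and any $a>0$. Add a link of capacity $aC$ from the end of $e_o$ to $v_d$ that never closes, and raise $Q_{e_o}$ to $(1+a)C$.

No tracer reaches the new link, so the bound on the volume through the gates is unchanged. The EMCC is now at least $aC$, and the MECC at least $(a+1-\varepsilon)C$. Every cooperative control has throughput at most $(a+\delta)C$.

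The second control combines route separation [10] with a fluid analogue of the tandem bounds of [8].

**Proposition 3.** *Every acyclic network with $n$ links, storage $B$ and $\varepsilon$-mild disruptions has an $(n+1)$-lane cooperative control with resiliency score at least $1-\varepsilon-2e^{1-B/2}$.*

Fix $B$, $\varepsilon$ and $0<\delta<1-\varepsilon-2e^{1-B/2}$. By Corollary 1 and Proposition 3, the worst-case number of lanes that cooperative control needs for a score above $\delta$ is $n^{\Theta(1)}$.

### 4.2 Proof of Proposition 2

Write $[z]=\min\{1,\max\{0,z\}\}$. Fix a small $\kappa\in(0,1)$ and put $h_e=[(x_e/Q_e-1)/\kappa]$. At each node $v\ne v_d$, choose $\rho_v\in[0,1]$ so that
$$O_i=f_i\,[(h_i-\rho_v)/\kappa],\qquad I_j=r_j\,[(\rho_v-h_j)/\kappa]$$
have equal sums over the incoming links $i$ and the outgoing links $j$. Set $\rho_{v_d}=0$.

Such a $\rho_v$ exists by continuity. The flows do not depend on its choice, because each $O_i$ is non-increasing and each $I_j$ is non-decreasing in $\rho_v$. Let $q_{ij}=O_iI_j/\sum_{i'}O_{i'}$, with $0/0=0$.

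Raising the density of one incident link increases $\sum O_i-\sum I_j$ at fixed $\rho_v$, by an amount that is Lipschitz in the density. Raising $\rho_v$ restores the balance, and changes each term by at most that amount. The other outflows can only fall, and the other inflows can only rise. So the control is cooperative.

Let $V=\sum_e\int_0^{x_e}h_e$, and let $\sigma_e,\tau_e$ be the starting and ending nodes of $e$. Conservation at the nodes gives
$$\dot V=\alpha h_{e_o}-\sum_eO_e(h_e-\rho_{\tau_e})-\sum_{e\ne e_o}I_e(\rho_{\sigma_e}-h_e),$$
where all summands are non-negative. If $h_e-\rho_{\tau_e}>\kappa$, then $x_e>Q_e$ and $O_e=\xi_eQ_e$. If $\rho_{\sigma_e}-h_e>\kappa$, then $x_e<(1+\kappa)Q_e$ and $I_e\ge(1-\kappa)Q_e$.

Suppose $x_{e_o}\ge2Q_{e_o}$, so that $h_{e_o}=1$, and set $\rho_{\sigma_{e_o}}=1$. Then
$$\begin{aligned}\dot V&\le\alpha-(1-\kappa)\sum_e\xi_eQ_e(\rho_{\sigma_e}-\rho_{\tau_e})_++2\kappa\sum_eQ_e\\&\le\alpha-(1-\kappa)C_s+2\kappa\sum_eQ_e=:c_s .\end{aligned}$$
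The second inequality holds because, for each $z\in(0,1)$, the links with $\rho_{\sigma_e}>z\ge\rho_{\tau_e}$ form a cut.

For small $\kappa$ we have $\bar c=\sum_sp_sc_s<0$. Let $\lambda_{ss'}$ be the transition rates. By irreducibility there are $b_s\ge0$ with $c_s+\sum_{s'}\lambda_{ss'}(b_{s'}-b_s)=\bar c$ for all $s$ [1, Lemma 1]. The generator applied to $\frac12(V+b_s)^2$ is then at most $\bar cV$ plus a constant. Since $V-\|x\|_1$ is bounded, Dynkin's formula gives stability. ∎

### 4.3 Proof of Proposition 3

Decompose a nominal maximum flow into at most $n$ paths $P$ with values $u_P$. On every link of $P$ other than $e_o$, reserve a lane of capacity $u_P$. Any remaining capacity forms an unused lane. Split the origin link and the demand in proportion to the $u_P$. Between consecutive lanes of a path, send the minimum of the sending and receiving flows.

Fix a path $e_0=e_o,e_1,\dots,e_l$. Let $z_i$ be its lane densities divided by $u_P$, and let $a=\alpha/C$. The normalized outflow of lane $i$ is $\xi_{e_i}\min\{1,z_i,B-z_{i+1}\}$, with the last entry omitted for $i=l$. Put $\omega=e^{1-B/2}$ and
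$$w_i=\exp\sum_{j\le i}(z_j-B/2),\qquad w_{-1}=1,\qquad w_{l+1}=0 .$$

If the outflow of lane $i$ is below $\xi_{e_i}$, then $z_i<1$ or $z_{i+1}>B-1$. In the first case $w_i\le\omega w_{i-1}$, and in the second $w_i\le\omega w_{i+1}$. Hence
$$\dot w_i\le(a-\xi_{e_i})w_i+\omega(w_{i-1}+w_{i+1}).$$
The off-diagonal coefficients are non-negative, so $w$ is dominated by the solution of the corresponding linear system.

Expand the fundamental matrix of that system, over an interval of length $t$, in powers of $\omega$. In a row sum, the term of order $j$ runs over at most $2^j$ index paths, and over jump times in a set of volume $t^j/j!$. Each path has weight $\exp\int(a-\xi)$, whose mean is at most $Ke^{(a-1+\varepsilon)t}$ by mildness. The expected row sums are therefore at most $Ke^{-\gamma t}$, where $\gamma=1-\varepsilon-2\omega-a$.

If $\gamma>0$, variation of constants gives
$$\mathbb Ew_0(t)\le Ke^{-\gamma t}\max_iw_i(0)+K/\gamma .$$
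Since $z_0\le B/2+w_0$, the network is stable. ∎

## 5 Concluding remarks

With fixed storage and locally observed closures, cooperative control guarantees the expected-min-cut capacity, but no positive fraction of the min-expected-cut capacity. In our example the storage would suffice if routes were kept apart. The loss arises because cooperative feedback on pooled densities cannot correct a small hidden bias. Sharper stability certificates or better tuning within this class cannot remove it.

The example is very large, has nodes of high degree, and uses correlated closures. We do not know whether the same collapse occurs with independent closures or bounded degree. We also have no upper bound matching the storage requirement $\Omega(\log\log n)$. Finally, Theorem 1 does not cover non-cooperative feedback, or controls that observe distant closures.

## Appendices

### A.1 Proof of Lemma 1

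(a) At a node other than $v_d$, the inflows of the outgoing lanes and the outflows of the incoming lanes have the same sum. If $e'$ is not incident to the node, the former are non-decreasing and the latter non-increasing in $x_{e'}$. So all of them are constant in $x_{e'}$. At $v_d$ the claim is immediate.

(c) Extend the flows to all real $x$ by projecting each coordinate onto its range. Then convolve with a smooth probability density supported on vectors with entries in $[-h,h]$. Both operations preserve the listed properties, and the result converges uniformly as $h\to0$.

The smoothed inflow of a finite-storage lane $e$ vanishes for $x_e\ge BQ_e+h$, and its outflow vanishes for $x_e\le-h$. So its density stays in $[-h,BQ_e+h]$. It remains to take $2h$ below the smallest lane capacity.

(b) For the smoothed flows, the Jacobian of the extended system has non-negative off-diagonal entries and zero column sums. The derivative of the solution map is therefore column-stochastic, and has $\ell_1$ operator norm $1$. Now let $h\to0$. ∎

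### A.2 Proof of Lemma 2

Fix $e(\cdot)$ and $t$. Condition on the initial epoch, on all tick lengths, and on which blocks are active. Consider a phase of length $\Delta$ in a later epoch that ends before $t$. We bound its factor in the expectation of Definition 3.

In an active block the factor is at most $e^\Delta$, and in the all-open phase it is $1$. In an inactive block, let $\Delta_j$ be the time that $e(\cdot)$ spends in position $j$ of any lock. Then $\sum_j\Delta_j\le\Delta$, and averaging over the closed position gives
$$\frac1L\sum_je^{\Delta_j}\le1+\frac{e^\Delta-1}L .$$
The closed positions of different phases are independent, so these bounds multiply.

Let $D_j$ be the length of epoch $j$, with $D_0$ the remaining length of the initial epoch. For $j\ge1$, let $\Phi_j$ be $e^{-\varepsilon D_j}$ times the product of the bounds over epoch $j$. The variables $\Phi_j$ are independent and identically distributed.

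Each phase length is a sum of $N$ exponentials of mean $1/N$, so $\mathbb Ee^{c\Delta}\to e^c$ for every real $c$. Since $(1+(e-1)/L)e^{-\varepsilon}\le e^{-\varepsilon/2}$ and $\varepsilon m\ge80$,
$$\lim_{N\to\infty}\mathbb E\Phi_1\le\big(e^{-\varepsilon m/2}+\beta e^m\big)^{T/m}<1 .$$

Take $N$ so large that $\mathbb E\Phi_1<1$ and $\mathbb Ee^{D_1}<\infty$. Summing over the number of later epochs completed before time $t$ gives
$$\begin{aligned}e^{-\varepsilon t}\,\mathbb E\exp\int_0^t(1-\xi_{e(u)})\,du&\le\sum_{j\ge0}\mathbb E\big[e^{D_0}\Phi_1\cdots\Phi_j\,e^{D_{j+1}}\big]\\&\le\frac{(\mathbb Ee^{D_1})^2}{1-\mathbb E\Phi_1}.\qquad∎\end{aligned}$$

### A.3 Proof of Lemma 3

Say that a tracer *crosses* a lock if it travels through the lock, in either direction, between its first link and a link beyond its last node. A crossing uses the ending nodes of all $L$ links, and one of these is idle in every phase. So during a crossing the tracer is inside the lock at some integer time. Different crossings need different integer times.

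(a) Consider any closing times in $[\zeta-\frac12,\zeta+\frac12]$. To reach another gate, or the link after it, a tracer $Z_{g'}^\pm$ must cross two locks. This takes more than one time unit, so it cannot happen by time $\zeta+\frac12$.

By (3), applied lane by lane, the densities on $g$ and on the next link up to time $t_g$ do not depend on the other closing times. We may therefore postpone all of those to $\zeta+\frac12$. The trajectory up to $t_g$ is then that of an inactive block, and Lemma 1(a) gives the claim.

(b) Gate $g$ is closed from $t_g$ onward. Every other gate is closed before $Z_g^\pm$ can reach it. So these tracers pass no gate during the block. The interior of the block contains only $m-1$ integer times, so they cannot cross $m$ locks of a trunk either.

(c) A tracer crosses fewer than $T$ locks by time $T$. The first and last trunks have $2T$ locks each, so it reaches neither end of the network. Its label therefore changes only when it passes a gate, which flips the $J$ coordinates of that gate's transversal.

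Between passages of two different gates, the tracer crosses a lock. So it uses at most one gate in each phase, and its label changes in at most $J$ coordinates per phase. ∎
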